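# One Bayes minimax prior for all concave losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Bayes estimation of the location of a $p$-variate spherically symmetric unimodal distribution under nondecreasing concave functions of squared error. Suppose that the density is positive and smooth, has a nondegenerate mode, and together with its gradient is $O(|z|^{-p-k})$. For $k>4$, we show that there is a proper prior whose Bayes estimator is minimax for every such loss if and only if $p\ge5$. For $k>2$ and $p\ge3$, one improper prior gives admissible minimax estimators for all these losses. In the normal case we give explicit hierarchical priors, and we show that no proper prior, in any dimension, is minimax for all nondecreasing convex functions of squared error.

*AMS subject classifications:* Primary 62C20, 62C10; secondary 62C15.

*Keywords and phrases:* admissibility, concave loss, minimaxity, proper Bayes, spherical symmetry, Stein estimation.

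## 1. Introduction

This paper asks whether a prior can be chosen, before the loss is known, so that the Bayes estimator is minimax whichever concave loss is then used. The main contribution is that, for a broad class of spherically symmetric distributions, a proper prior with this property exists exactly in dimensions five and higher.

Let $X\in\mathbb R^p$ have density

$$f(x-\theta),\tag{1.1}$$

where $f(z)$ is a nonincreasing function of the Euclidean norm $|z|$. The loss is

$$L(d-\theta)=l(|d-\theta|^2),\tag{1.2}$$

with $l$ nondecreasing, nonconstant and $l(0)=l(0+)=0$. We call the loss concave or convex when $l$ is. A Bayes estimator for a possibly improper prior $\pi$ is a nonrandomized rule that minimizes

$$\rho(x,d)=\int L(d-\theta)f(x-\theta)\,\pi(d\theta)$$

over $d$. We say that $\pi$ is *minimax for $l$* if it has a Bayes estimator under (1.2) that is minimax under (1.2).

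For a normal mean and squared error, Strawderman (1971) found proper Bayes minimax estimators for $p\ge5$, and there are none for $p\le4$ (Brown (1971), Strawderman (1972)). Further priors were treated by Faith (1978), Stein (1981), Fourdrinier, Strawderman and Wells (1998), and Bhagwat, Strawderman and George (2026). Nonnormal distributions, still under squared error, were studied by Strawderman (1974), Maruyama (2003), and Maruyama and Takemura (2008).

For concave loss, Brandwein and Strawderman (1980, 1991) and Kubokawa, Marchand and Strawderman (2015) improved on $X$ by bounding $l$ by a tangent line. That method does not show that the improved estimators are Bayes or admissible under (1.2). The Bayes estimator is only implicitly defined, and $\rho(x,\cdot)$ need not be convex. Domination by one estimator under many losses was studied by Hwang (1985) and Brown and Hwang (1989). Here the prior is fixed and the estimator varies with the loss.

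**Theorem 1.1.** *Let $f$ in (1.1) be positive and $C^1$, and $C^3$ near $0$ with a nonsingular Hessian at $0$. Suppose that $f(z)+|\nabla f(z)|=O(|z|^{-p-k})$ as $|z|\to\infty$.*

*a. If $k>4$, there is a proper prior that is minimax for every concave loss if and only if $p\ge5$.*

*b. If $k>2$ and $p\ge3$, there is an improper prior whose Bayes estimator is admissible and minimax for every concave loss.*

*The Bayes estimators constructed in both parts are unique and admissible, and have smaller risk than $X$ at every $\theta$.*

**Remark 1.1.** The estimator $X$ is best equivariant by the inequality of Anderson (1955), and is therefore minimax when its risk is finite; compare Theorem 1.1 of Kubokawa, Marchand and Strawderman (2015). So it suffices to compare risks with that of $X$.

In the normal case the following lemma takes the place of the tangent line bound. For Baranchik estimators, part a goes back to Ghosh, Mergel and Datta (2008). We write $Dg$ for the Jacobian matrix of $g$.

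**Lemma 1.1.** *Let $X\sim N_p(\theta,I)$ and $g(x)=-\eta(|x|^2)x$, where $0<\eta<1$ and $\eta$ is $C^1$ on $(0,\infty)$. Suppose that, on $x\neq0$, $g$ and $Dg$ are bounded and $I+Dg$ is positive definite.*

*a. If $|g|^2+2\operatorname{div}g<0$ for $x\ne0$, then $X+g(X)$ has smaller risk than $X$ at every $\theta$, under every concave loss with $l'$ completely monotone.*

*b. If $|g|^2+2\operatorname{div}g+\operatorname{tr}\{(Dg)^2\}<0$ for $x\ne0$, the same holds under every concave loss.*

*Proof.* Put $U=|X+g(X)-\theta|^2/2$ and $U_0=|X-\theta|^2/2$. Stein's (1981) identity gives $EU<EU_0$. For $b>0$ let $\beta=b/(1+b)$ and
$$H_x(b)=e^{\beta|g(x)|^2/2}\det\{I+\beta Dg(x)\}.$$
We have $|z|^2+b|z+g|^2=(1+b)|z+\beta g|^2+\beta|g|^2$, and $x\mapsto x+\beta g(x)$ is a diffeomorphism of $\mathbb R^p\setminus\{0\}$. A change of variables gives $E[e^{-bU}H_X(b)]=(1+b)^{-p/2}$, that is,

$$Ee^{-bU}-Ee^{-bU_0}=E[e^{-bU}\{1-H_X(b)\}].\tag{1.3}$$

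In part a, $H_x(b)\le\exp\{\beta(|g|^2/2+\operatorname{div}g)\}<1$. The result follows because $l$ is a positive mixture of $t$ and the functions $1-e^{-bt/2}$.

In part b, let $b\ne0$ be complex with $\operatorname{Re}b\ge0$. Then $0<|\beta|^2\le\operatorname{Re}\beta$, so $|1+\beta\mu|^2\le\exp\{(2\mu+\mu^2)\operatorname{Re}\beta\}$ for real $\mu$. Applying this to the eigenvalues of $Dg$ gives $|H_x(b)|<1$. By the Poisson formula for the half-plane, for real $b>0$,
$$\frac{1-H_x(b)}{b^2}=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}\{1-H_x(iy)\}}{b(b^2+y^2)}\,dy=\int_0^\infty e^{-bt}\psi_x(t)\,dt,$$
where
$$\psi_x(t)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\{1-H_x(iy)\}\frac{1-\cos ty}{y^2}\,dy\in(0,2t].$$
Divide (1.3) by $b^2$. Uniqueness of Laplace transforms and continuity give, for every $c>0$,
$$E(c-U)_+-E(c-U_0)_+=E[\psi_X(c-U);\,U<c]>0.$$
The inequality is strict because $x+g(x)$ is continuous and onto. Every concave $l$ is a positive mixture of $t$ and the functions $\min(t,c)=c-(c-t)_+$. □

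Section 2 gives explicit priors for the normal distribution and proves the negative result for convex losses. Section 3 proves Theorem 1.1, by an existence argument that also covers losses which are not concave. Throughout, $C$ is a positive constant that may change from line to line.

## 2. Normal Distributions

Let $X\sim N_p(\theta,I)$. Consider the hierarchical priors of Strawderman (1971) and Faith (1978),

$$\theta\mid\kappa\sim N_p\Big(0,\frac{1-\kappa}{\kappa}I\Big),\qquad \kappa\ \text{with density}\ \propto\kappa^{(a-p)/2-1}(1-\kappa)^c\ \text{on }(0,1).\tag{2.1}$$

For $c\ge0$ they are proper exactly when $a>p$.

Put $n=p+2$. Call $\gamma\in(0,n/2]$ an *index* of a concave loss if $t^\gamma l'(t)$ is nondecreasing or if $\gamma=n/2$. Thus every concave loss has an index. With $Z_n\sim N_n(0,I)$ and $e_1$ a unit vector, define
$$W(v,y)=E\,l'(|\sqrt v\,Z_n+\sqrt y\,e_1|^2)>0,$$
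$$\omega=-v\,\partial_y\log W,\qquad\sigma=\omega y/v,\qquad\zeta=-v\,\partial_v\log W.$$

**Lemma 2.1.** *For a concave loss with index $\gamma$,*

*a. $\partial_yE\,l(|\sqrt v\,Z_p+\sqrt y\,e_1|^2)=W(v,y)$;*

*b. $0\le\omega\le\gamma/n$ and $-\sigma\le\zeta\le\gamma$.*

*Proof.* Part a follows from the Poisson representation of the noncentral chi-square distribution and the identity $Eh(\chi^2_{m+2})-Eh(\chi^2_m)=2Eh'(\chi^2_{m+2})$.

Similarly, $W$ is the Poisson$(y/2v)$ average of $W_j=El'(v\chi^2_{n+2j})$, and $2\omega W$ is the same average of $W_j-W_{j+1}\ge0$. So it suffices for the first bound that $W_{j+1}\ge(1-2\gamma/n)W_j$. This is trivial if $\gamma=n/2$. Otherwise let $m=n+2j$, $S\sim\chi^2_{m-2\gamma}$ and $h(s)=s^\gamma l'(vs)$. Since $h$ is nondecreasing,
$$\frac{W_{j+1}}{W_j}=\frac{E[Sh(S)]}{m\,Eh(S)}\ge1-\frac{2\gamma}m .$$

Next, $W(sv,sy)$ is nonincreasing in $s$, so $\zeta+\sigma\ge0$. If $\gamma<n/2$, then $s^\gamma W(sv,sy)$ is nondecreasing in $s$, so $\zeta+\sigma\le\gamma$. Finally, the form of the normal density shows that $v^{n/2}W(v,y)$ is nondecreasing in $v$, so $\zeta\le n/2$. □

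The first theorem of this section retains the whole range $a\le2(p-2)$ that is familiar from squared error.

**Theorem 2.1.** *Let $p\ge3$ and $p-2\le a\le2(p-2)$, and let $l$ be concave with index $\gamma$. Put*
$$\bar\gamma=\gamma\max(1,a/n),\qquad\Theta=\max\{1,\min(\gamma/4,\,1+\sqrt n/4)\},\qquad c_0=\gamma+2\bar\gamma\Theta.$$
*If $c\ge c_0$, the Bayes estimator $\delta$ for the prior (2.1) and the loss $l$ is unique, and:*

*a. It has smaller risk than $X$ at every $\theta$ under every concave loss with completely monotone derivative.*

*b. If $c\ge c_0+(a-p+4)/2$, the same holds under every concave loss.*

*c. At $\theta=0$, $E|\delta(X)|^2\le4c+\gamma+8$.*

*d. It is admissible under $l$ if $a>p$ or $c>p/2$.*

*Proof.* Let $t=|x|^2>0$ and $v=1-\kappa$. Given $x$ and $\kappa$, $\theta$ is $N_p(vx,vI)$, and the posterior density of $\kappa$ is proportional to $\kappa^{a/2-1}v^ce^{-\kappa t/2}$. By Lemma 2.1a, an action outside the segment $[0,x]$ is strictly improved by projection onto it. So take $d=(1-\eta)x$, and put $u=\kappa-\eta$ and $y=tu^2$. The derivative of the posterior risk in $\eta$ is a negative multiple of
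$$G(\eta,t)=\int_0^1u\,\kappa^{a/2-1}v^ce^{-\kappa t/2}W(v,y)\,d\kappa,$$
and $G(0,t)>0>G(1,t)$.

Let $\eta$ be any zero of $G(\cdot,t)$. Let $E^*$ denote expectation under the density proportional to $\kappa^{a/2-1}v^ce^{-\kappa t/2}W(v,y)$, so that $E^*u=0$. Put $\bar c=c-\gamma>0$. By Lemma 2.1b, $W(v,y)\le v^{-\gamma}W(1,0)$, so this density is $O(\kappa^{a/2-1}v^{\bar c})$. Integration by parts gives

$$E^*\Big[T'+T\Big\{\frac{a-2}{2\kappa}-\frac t2+\frac{\zeta-c-2\omega tu}{v}\Big\}\Big]=0\quad\text{for }T=\kappa,\ \kappa u,\ \kappa v.\tag{2.2}$$

The boundary terms vanish. The integrals converge absolutely because the expression in braces is $O(1/\kappa)$ near $0$ and bounded above by $C/v$ near $1$.

Write $u_-=\max(-u,0)$. Since $\kappa(1-\eta)+(\eta-\kappa)=\eta v$, we have $4\kappa(1-\eta)u_-\le\eta^2v^2$. As $E^*v=1-\eta$,

$$E^*[\kappa u_-/v]\le\eta^2/4.\tag{2.3}$$

*Size of the shrinkage.* Put $r=\eta t$. Take $T=\kappa$ in (2.2), and use Lemma 2.1b, (2.3) and $E^*[\kappa/v]\ge\eta/(1-\eta)$. This gives
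$$r(1-\gamma\eta/n)+2\bar c\,\eta/(1-\eta)\le a.$$
Since $2\bar c\ge\bar\gamma\ge\gamma a/n$, it follows that

$$r\le a,\qquad\eta\le\frac a{2\bar c},\qquad r\le a+\bar\gamma\eta-\frac{2\bar c\,\eta}{1-\eta}.\tag{2.4}$$

Let $J=1+\gamma\eta/4$. We always have $(1-\eta)J\le\max(1,\gamma/4)$. If $\Theta=1+\sqrt n/4$, then (2.4) and $\bar c\ge2\gamma a\Theta/n$ give $J\le1+n/(16\Theta)\le\Theta$. In all cases, therefore,

$$(1-\eta)J\le\Theta,\qquad\text{so}\qquad\bar c/(1-\eta)\ge2\bar\gamma J.\tag{2.5}$$

*Uniqueness and slope.* Take $T=\kappa u$ in (2.2). Use $0\le\gamma-\zeta\le\gamma+\sigma$, $u_-\le v$, (2.3) and the identity $E^*[\kappa u/v]=E^*[u^2/v]/(1-\eta)$. We obtain
$$\tfrac12E^*y+E^*[\kappa\sigma]+\frac{\bar c}{1-\eta}E^*[u^2/v]\le\eta J.$$
Also $\eta E^*\sigma\le(\gamma r/n)E^*[u^2/v]\le\bar\gamma E^*[u^2/v]$. By (2.5),

$$0<\tfrac12E^*y+E^*[\kappa\sigma]\le\eta J(1-2E^*\sigma).\tag{2.6}$$

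Up to a common positive factor, $\partial_\eta G=-(1-2E^*\sigma)$ and $t\,\partial_tG=-E^*[y/2+u\sigma]$. Hence $\partial_\eta G<0$ at every zero. The zero $\eta(t)$ is thus unique, is the global minimizer, and is $C^1$. Since $u\le\kappa$, (2.6) also gives $-t\eta'\le\eta J$.

With $g(x)=-\eta x$, the matrix $I+Dg$ has the eigenvalue $1-\eta$ with multiplicity $p-1$, and the radial eigenvalue
$$\alpha=1-\eta-2t\eta'\le1+\eta\Delta,\qquad\Delta=1+\gamma\eta/2.$$
Moreover $(1-2E^*\sigma)\alpha=E^*[v+(1-2\omega)y]>0$, and $|g|^2=\eta r\le a$. So $g$ is as in Lemma 1.1.

*Parts a and b.* By (2.4) and (2.5),
$$|g|^2+2\operatorname{div}g\le\eta\{a-2(p-2)\}+\eta^2\Big\{2\bar\gamma-\frac{2\bar c}{1-\eta}\Big\}<0.$$
Similarly, using $a\le2(p-2)$ and $\eta<1$,
$$|g|^2+2\operatorname{div}g+\operatorname{tr}\{(Dg)^2\}\le\eta^2\Big\{a-p+3+2\bar\gamma+\Delta^2-\frac{2\bar c}{1-\eta}\Big\}.$$
Under the condition of part b, $2\bar c/(1-\eta)\ge4\bar\gamma J+a-p+4$, while $\Delta^2\le1+\bar\gamma J$. The last bound is then negative, and Lemma 1.1 gives both parts.

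*Part c.* Take $T=\kappa v$ in (2.2). We have $E^*[\kappa v]=\eta(1-\eta)-E^*u^2$ and $-E^*[\kappa\zeta]\le E^*\sigma<1/2$. Also
$$4E^*[\omega\kappa u]\le2(\gamma/n)E^*|u|\le E^*u^2+\gamma^2/n^2.$$
Therefore
$$|\delta(x)|^2=t(1-\eta)^2\le2c+3+t\gamma^2/n^2+(t-a)(1-\eta).$$
The last term is at most $|\delta(x)|^2/2+(t-p+2)^2/(2t)$. For $t\sim\chi^2_p$ we have $E[(t-p+2)^2/t]=2$, and the result follows.

*Part d.* The risk of $\delta$ is bounded, because $g$ is. If $a>p$, then $\delta$ is a unique proper Bayes estimator and so is admissible. The case $c>p/2$ is Remark 3.1 below. □

**Example 1: (All concave losses)** Let $p\ge5$, $a=p+1$ and $\gamma=n/2$. The prior with $\kappa\sim\mathrm{Beta}(1/2,c+1)$ is proper and minimax for every concave loss when $c\ge(3n\Theta+5)/2$. For $p=5$ one may take $\kappa\sim\mathrm{Beta}(1/2,14)$. The Bayes estimator computed under any one concave loss then dominates $X$ under all of them.

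**Example 2: (Power losses)** The losses $|d-\theta|^q$, $0<q\le2$, and $\log(1+|d-\theta|^2)$ have index $1$ and completely monotone $l'$. For $p\geq3$ take $a=\min\{p+1,2(p-2)\}$ and $c=3$. The Bayes estimator for each of these losses is admissible and minimax. At $\theta=0$ its mean squared error is at most $21$ in every dimension, against $p$ for $X$.

**Remark 2.1.** Stein's harmonic prior $|\theta|^{2-p}$, $p\ge3$, is not minimax for all concave losses. For $l(t)=\min(t,\epsilon^2)$ with $\epsilon\le1/4$, its Bayes estimator maximizes
$$Q(d)=\epsilon^{-p-2}\int(\epsilon^2-|d-\theta|^2)_+\,e^{-|x-\theta|^2/2}|\theta|^{2-p}\,d\theta.$$
On the shell $1/2\le|d|\le3/2$ we have $Q(d)\le Ce^{-(|x|-2)_+^2/2}$. On the other hand, $CQ(x)\ge(1+|x|)^{2-p}$ and $CQ(0)\ge\epsilon^{2-p}e^{-(|x|+1)^2/2}$. For small $\epsilon$ the estimator therefore never enters the shell. At $|\theta|=1$ its risk is $\epsilon^2$, which exceeds that of $X$.

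For convex losses there is no analogue of Example 1.

**Theorem 2.2.** *Let $X\sim N_p(\theta,I)$, $p\ge1$. Every proper prior fails to be minimax for some convex loss under which $X$ has finite risk.*

*Proof.* Let $d\xi$ be the uniform probability on the unit sphere, and for $\lambda\ge2$ put
$$L_\lambda(w)=|w|^2+e^{-\lambda^2/2}\int(e^{\lambda\xi'w}-1)\,d\xi.$$
This is a power series in $|w|^2$ with nonnegative coefficients, so it is a convex loss. The risk of $X$ is less than $p+1$.

Suppose that a proper $\pi$ is minimax for every $L_\lambda$, with Bayes estimators $x+g_\lambda(x)$. Let $\phi$ be the standard normal density and $m=\phi*\pi$. Let $\mu_\lambda$ be the image of the measure $e^{\lambda\xi'g_\lambda(x)}dx\,d\xi$, restricted to $|x|\le1$, under $(x,\xi)\mapsto x-\lambda\xi$.

Since $\phi(z)e^{\lambda\xi'z-\lambda^2/2}=\phi(z-\lambda\xi)$, minimaxity gives $\phi*\mu_\lambda\le p+1$. So every unit ball has $\mu_\lambda$-measure at most $C$. As $\mu_\lambda$ is supported within distance $1$ of the sphere of radius $\lambda$,

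$$\mu_\lambda(\mathbb R^p)\le C\lambda^{p-1},\qquad\phi*\mu_\lambda(\theta)\le Ce^{-(|\theta|-\lambda)^2/8}.\tag{2.7}$$

Now $\int e^{\lambda\xi'g}d\xi\ge e^{\lambda|g|/2}/C$. The first bound in (2.7) and Jensen's inequality therefore give $\int_{|x|\le1}|g_\lambda|\,dx\to0$ as $\lambda\to\infty$.

The first order condition for the Bayes estimator is
$$2(mg_\lambda-\nabla m)(x)+\lambda\int\xi\,e^{\lambda\xi'g_\lambda(x)}m(x-\lambda\xi)\,d\xi=0.$$
By the second bound in (2.7),
$$\int_{|x|\le1}|mg_\lambda-\nabla m|\,dx\le\frac\lambda2\int\phi*\mu_\lambda\,d\pi\le C\lambda\int e^{-(|\theta|-\lambda)^2/8}\pi(d\theta).$$
The last integral is integrable in $\lambda$, so the right side tends to $0$ along a sequence $\lambda\to\infty$. Hence $\nabla m=0$ on the unit ball. Being analytic, $m$ is constant, which is impossible for a probability density. □

## 3. More General Distributions and Losses

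We return to (1.1) and (1.2), and write $Z=X-\theta$.

**Assumption 1:** $f$ is $C^1$, and $C^2$ near $0$ with a nonsingular Hessian at $0$. For some $\nu>0$ and some positive, bounded, nonincreasing $F$,
$$f(z)+|\nabla f(z)|\le F(r)(1+|z|)^{-p-\nu}\quad\text{whenever }|z|\ge r-1.$$

Let $\mu$ be the Stieltjes measure of $r\mapsto l(r^2)$. Let $N$ be the measure on $\mathbb R^p$ obtained by integrating surface measure on $\{|w|=r\}$ against $\mu(dr)$. Then $\nabla L=\hat wN$ in the sense of distributions, where $\hat w=w/|w|$. Define
$$\|l\|=\int\min(r,1)^pF(r)\,\mu(dr),\qquad A=\frac1p\int|\nabla f|\,dN,\qquad B=\frac1p\int|w|f\,dN.$$

**Assumption 2:** $\|l\|<\infty$ and $\|l\|\le M\min(A,B)$.

Any loss with $\|l\|<\infty$ and $A>0$ satisfies this for some $M$. Concavity makes $M$ uniform.

**Lemma 3.1.** *If Assumption 1 holds with $\int_0^\infty rF(r)\,dr<\infty$, then all concave losses satisfy Assumption 2 with the same $M$.*

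*Proof.* Choose $r_0\le1$ so that $f(w)$ and $|\nabla f(w)|/|w|$ are bounded away from zero on $0<|w|\le r_0$. Let $I_0=\int_0^{r_0}r^{p+1}l'(r^2)\,dr\in(0,\infty)$. Since $\mu(dr)=2rl'(r^2)\,dr$, we have $A,B\ge I_0/C$. Since $l'$ is nonincreasing, $l'(r^2)\le CI_0$ for $r\ge r_0$. Thus $\|l\|\le CI_0$. □

Let $p\ge3$, $p-2\le a<p-2+\nu$, $b\ge1$ and $s(\theta)=(b^2+|\theta|^2)^{1/2}$. We consider $C^2$ prior densities with

$$K^{-1}\le s^a\pi\le K,\qquad|\nabla\log\pi|\le K/s,\qquad|\nabla^2\log\pi|\le K/s^2.\tag{3.1}$$

The main example is $\pi=s^{-a}$, for which $K$ does not depend on $b$.

Fix $\epsilon_0\in(0,1)$ and $\beta_0\in(0,p-1)$ such that $\beta=a+1+\epsilon_0$ satisfies $\tau=\nu+\beta_0-\beta>0$. For $0<\epsilon\le\epsilon_0$ put
$$\pi_\epsilon=\pi\,s^{-\epsilon}(1+s/R)^{-2},\qquad R=\epsilon^{-1/\epsilon}.$$
These priors are proper and increase to $\pi_0=\pi$ as $\epsilon\downarrow0$. They satisfy the derivative bounds in (3.1) with a common constant. Write $\rho_\epsilon$ for the corresponding $\rho$.

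Normalize $\|l\|=1$, so that $1/M\le A,B\le C$. Constants and $o(\cdot)$ terms are now uniform in $b$, $\epsilon$ and the losses satisfying Assumption 2 with a given $M$. The expansions below are of the kind proposed heuristically by Brown (1979).

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 and (3.1) hold.*

*a. There are $r_1,s_1>0$ such that, when $s(x)\ge s_1$ and $0\le\epsilon\le\epsilon_0$, the function $\rho_\epsilon(x,\cdot)$ has a unique global minimizer. It lies in the ball $|d-x|<r_1$, on which the Hessian of $\rho_\epsilon(x,\cdot)$ is at least $A\pi_\epsilon(x)I/2$.*

*b. If $\pi=s^{-a}$, the Bayes estimator $x+g(x)$ is $C^1$ where $s(x)$ is large, and as $s(x)\to\infty$,*
$$g=\frac BA\nabla\log\pi+o(s^{-1}),\qquad Dg=\frac BA\nabla^2\log\pi+o(s^{-2}).$$

*Proof.* *Tail bounds.* For a point $d$ write $s=s(d)$ and
$$q_\epsilon(w)=\frac{\pi_\epsilon(d-w)}{\pi_\epsilon(d)},\qquad\Lambda(w)=\max\Big\{1,\frac s{s(d-w)}\Big\},\qquad f^*(w)=\sup_{|h|\le1}(f+|\nabla f|)(w+h).$$
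Then $\Lambda\le s$ everywhere and $\Lambda\le2$ on $|w|\le s/2$, so $\Lambda\le2(1+|w|)$. Also

$$q_0\le C\Lambda^a,\qquad q_\epsilon\le C\Lambda^\beta\min(\Lambda,\,1+s/R).\tag{3.2}$$

We have $\Lambda^\beta\le s^{\beta-\beta_0}\{1+(s/|d-w|)^{\beta_0}\}$. As $\beta_0<p-1$, the average of $|d-w|^{-\beta_0}$ over $|w|=r$ is at most $Cr^{-\beta_0}$. Using this when $r>s/2$, we see that the average of $\Lambda^\beta$ over $|w|=r$ is always at most $C(1+r)^{\nu-\tau}$. The same argument with $\beta_0+1<p$ gives this bound for the average of $\Lambda^{\beta+1}$ over $r<|w|<2r$. Hence, for $T\ge1$,

$$\int_{|w|>T}|w|f^*\Lambda^\beta\,dN+\int_{|z|>T}(1+|z|)^{-p-\nu}q_\epsilon(z)\,dz\le CT^{-\tau}.\tag{3.3}$$

We also have $\int_{|w|\le T}|w|\,dN\le CT^p/F(T)$.

*Local analysis.* The gradient of $\rho_\epsilon(x,\cdot)$ at $d$ is $\pi_\epsilon(d)\Phi_\epsilon(d,x-d)$, where
$$\Phi_\epsilon(d,h)=\int\hat wf(w+h)q_\epsilon(w)\,N(dw).$$
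We claim that, as $h\to0$ and $s\to\infty$,

$$\Phi_\epsilon(d,0)=o(1),\qquad D_h\Phi_\epsilon=-AI+o(1),\qquad D_d\Phi_\epsilon=o(1).\tag{3.4}$$

These three quantities are the $N$-integrals of
$$\hat wf(w)(q_\epsilon-1),\qquad q_\epsilon\hat w\nabla f(w+h)',\qquad q_\epsilon f(w+h)\hat w\{\nabla\log\pi_\epsilon(d-w)-\nabla\log\pi_\epsilon(d)\}'.$$
Each integrand is $O(|w|f^*\Lambda^\beta)$ for $|w|\ge1$, so the region $|w|>T$ contributes $O(T^{-\tau})$. On $|w|\le T$, the first and third are $O(|w|/s)$. The second is $\hat w\{\nabla f(w)+\nabla f(h)\}'+o(|w|)$, by continuity of $\nabla^2f$ near $0$ and of $\nabla f$ elsewhere. The term in $\nabla f(h)$ is odd in $w$, and $\int\hat w\nabla f(w)'dN=-AI$. Letting $T\to\infty$ last proves (3.4).

If $\pi=s^{-a}$ and $\epsilon=0$, the first and third integrands are everywhere bounded by $C|w|f^*\Lambda^\beta/s$ and $C|w|f^*\Lambda^\beta/s^2$ respectively. Taylor expansion on $|w|\le T$, together with $\int\hat ww'f\,dN=BI$, then gives

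$$\Phi_0(d,0)=-B\nabla\log\pi(d)+o(s^{-1}),\qquad D_d\Phi_0=-B\nabla^2\log\pi(d)+o(s^{-2}).\tag{3.5}$$

By (3.4), the Hessian of $\rho_\epsilon(x,\cdot)$ is $\pi_\epsilon(x)\{AI+o(1)\}$ near $x$. The same calculation with $q_\epsilon$ replaced by $1$ gives

$$EL(Z-h)-EL(Z)=\{A/2+o(1)\}|h|^2\quad\text{as }h\to0.\tag{3.6}$$

*Distant actions.* Center $q_\epsilon$ at $x$. For a function $u$ let $D_r(u,h)=\int_{|z|\le r}u-\int_{|z-h|\le r}u$. Then
$$\{\rho_\epsilon(x,x-h)-\rho_\epsilon(x,x)\}/\pi_\epsilon(x)=\int D_r(fq_\epsilon,h)\,\mu(dr).$$
Since $\beta+1<p+\nu$, we have $\sup f|q_\epsilon-1|\to0$ as $s(x)\to\infty$. Fix a small $h_1\ne0$ and let $|h|\ge|h_1|$. By Anderson's inequality, the $f$-measure of a ball does not increase as its center moves away from $0$. So for $r\le T$,
$$D_r(fq_\epsilon,h)\ge D_r(f,h_1)-o(1)r^p.$$
For $r>T\geq2$, (3.3) gives $D_r(fq_\epsilon,h)\ge-\int_{|z|>r}fq_\epsilon\ge-CF(r)T^{-\tau}$. Likewise $D_r(f,h_1)\le\int_{|z|>r-1}f\le CF(r)T^{-\tau}$.

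The normalized difference of posterior risks is thus at least $EL(Z-h_1)-EL(Z)-o(1)$, uniformly in $|h|\ge|h_1|$. By (3.6) this is eventually positive. So the global minimizers lie within $o(1)$ of $x$, and part a follows.

For part b, solve $\Phi_0(x+g,-g)=0$ using (3.4) and (3.5). The implicit function theorem gives $Dg=-(D_d\Phi_0-D_h\Phi_0)^{-1}D_d\Phi_0$. □

**Lemma 3.3.** *Under Assumptions 1 and 2 and (3.1), a Bayes estimator $\delta$ that is unique and has bounded risk is admissible.*

*Proof.* We use the method of Blyth (1951). Let $E_\epsilon(x)=\rho_\epsilon(x,\delta(x))-\inf_d\rho_\epsilon(x,d)$. For $s(x)$ large, put $d=\delta(x)$ and $h=x-d$. Lemma 3.2a and $\Phi_0(d,h)=0$ give
$$E_\epsilon(x)\le C\pi_\epsilon(x)|\Phi_\epsilon(d,h)-\Phi_0(d,h)|^2.$$
On $|w|\le s/2$ we have $|q_\epsilon-q_0|\le C|w|\{\epsilon/s+1/(R+s)\}$. By (3.2) and (3.3), the region $|w|>s/2$ contributes at most $C(1+s/R)s^{-1-\tau}$ to $|\Phi_\epsilon-\Phi_0|$. Thus
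$$E_\epsilon\le C\pi_\epsilon\{\epsilon/s+1/(R+s)\}^2+C\pi s^{-2-2\tau}.$$
Since $a\ge p-2$ and $R^{-\epsilon}=\epsilon$, integration gives $\int_{s(x)>S}E_\epsilon\le C(\epsilon+S^{-2\tau})$ for large $S$.

For fixed $x$, the functions $\rho_\epsilon(x,\cdot)$ increase to $\rho(x,\cdot)$. They are lower semicontinuous on the one-point compactification of $\mathbb R^p$, with loss $l(\infty)$ at infinity. Their infima therefore converge, and $E_\epsilon(x)\to0$. As $E_\epsilon(x)\le\rho(x,x)$, which is locally bounded, we conclude that $\int E_\epsilon\to0$.

If $\delta_1$ has risk at most that of $\delta$, then
$$\int\{\rho_\epsilon(x,\delta_1(x))-\inf_d\rho_\epsilon(x,d)\}\,dx\le\int E_\epsilon\to0.$$
By Fatou's lemma $\delta_1(x)$ minimizes $\rho(x,\cdot)$ almost everywhere, so $\delta_1=\delta$ almost everywhere. The same argument applies to randomized $\delta_1$. □

**Remark 3.1.** With $\lambda=\kappa/(1-\kappa)$, the density of the prior (2.1) is proportional to
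$$\int_0^\infty e^{-\lambda|\theta|^2/2}\lambda^{a/2-1}(1+\lambda)^{-c-1-(a-p)/2}\,d\lambda.$$
If $c>p/2$, the mixing measure has a finite first moment, so this density is positive and $C^2$. Rescaling $\lambda$ by $|\theta|^2$ shows that it is of exact order $|\theta|^{-a}$ at infinity, with $j$th derivatives $O(|\theta|^{-a-j})$. So (3.1) holds with $b=1$. The normal density satisfies the hypothesis of Lemma 3.1 for every $\nu$. Lemma 3.3 now completes the proof of Theorem 2.1d.

We can now prove the general existence theorem.

**Theorem 3.1.** *Let Assumption 1 hold, let $p\ge3$, and let $p-2\le a<\min\{2(p-2),\,p-2+\nu\}$. For each $M$ there is a $b_0$ with the following property. If $b\ge b_0$ and*
$$\pi(\theta)=(b^2+|\theta|^2)^{-a/2},$$
*then for every loss satisfying Assumption 2 the Bayes estimator $\delta$ is unique, admissible and minimax, and has smaller risk than $X$ at every $\theta$.*

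*Proof.* Since $s\ge b$, Lemma 3.2 applies at every $x$ when $b$ is large. Then $|g|\le C/b$ and $|Dg|\le C/b^2$, so $\delta$ is a diffeomorphism of $\mathbb R^p$. All $o(\cdot)$ terms below refer to $b\to\infty$ and are uniform in $\theta$.

Let $x_0=\delta^{-1}(\theta)$, $s=s(x_0)$, $V=X-x_0=Z+g(x_0)$ and $e(w)=g(x_0+w)-g(x_0)$. Then $\delta(X)-\theta=V+e(V)$. By (3.6),
$$EL(V)-EL(Z)=A|g(x_0)|^2/2+o(s^{-2}).$$
Let $w_t$ be the inverse of $w\mapsto w+te(w)$, and $J_t$ its Jacobian determinant. The derivative of $P(|V+te(V)|>r)$ in $t$ is the probability flux through the sphere of radius $r$. Integrating against $dt$ and $\mu(dr)$,
$$EL(V+e(V))-EL(V)=\int_0^1\!\!\int\hat u'e(w_t(u))\,f(w_t(u)-g(x_0))\,J_t(u)\,N(du)\,dt.$$
Here $J_t=1+o(1)$ and $|w_t(u)-u|=o(\min\{1,|u|\})$. With $\Lambda$ centered at $x_0$,
$$|e(w_t(u))|\le C|u|\Lambda(-u)/s^2.$$
This follows from the bound on $Dg$ when $|u|\le s/4$, and from the bound on $g$ otherwise. By (3.3), the region $|u|>T$ contributes $O(T^{-\tau}s^{-2})$. On $|u|\le T$ we have $e(w_t(u))=Dg(x_0)u+o(|u|/s^2)$. The double integral is therefore $B\operatorname{div}g(x_0)+o(s^{-2})$.

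Substituting Lemma 3.2b, we find that the risk of $\delta$ minus that of $X$ equals

$$-\frac{B^2}A\,\frac a{s^2}\Big\{p-\Big(2+\frac a2\Big)\frac{|x_0|^2}{s^2}+o(1)\Big\}.\tag{3.7}$$

The term in braces is at least $p-2-a/2+o(1)$, which is positive for large $b$. Admissibility follows from Lemma 3.3. □

The converse allows arbitrary priors, with no symmetry or smoothness. It uses losses for which the Bayes estimator is close to a posterior mode.

**Theorem 3.2.** *Let Assumption 1 hold, with $f$ positive and $C^3$ near $0$. If $p\le4$, no proper prior is minimax for all the losses $l(t)=\min(t,\epsilon^2)$, $\epsilon>0$.*

*Proof.* Suppose that $\pi$ is such a prior. By rescaling $x$ and multiplying $f$ by a constant, assume $f(0)=1$ and $\nabla^2f(0)=-I$. Let $K_\epsilon(w)$ be the probability density proportional to $(\epsilon^2-|w|^2)_+$. The minimax Bayes estimator $\delta(x)=x-h(x)$ attains
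$$e^{U(x)}=\max_d\int K_\epsilon(d-\theta)f(x-\theta)\,\pi(d\theta),$$
and satisfies

$$\int K_\epsilon(\delta(x)-\theta)f(x-\theta)\,dx\ge1-C\epsilon^2\quad\text{for all }\theta.\tag{3.8}$$

Averaging over $d$ in a large ball shows that $U$ is bounded below on compact sets, uniformly in $\epsilon\le1$.

Fix a small $r_0>0$, and call $x$ *good* if $|h(x)|\le r_0$. Put $Y=h$ at good points and $Y=0$ elsewhere. Put $Q=1-f(h)$, which is comparable to $\min(|h|^2,1)$. Fix a large $R_0$, and let $R_*$ be $R_0$ times a large power of $2$. We work at scales $R_0\le R\le10R_*$, with $\epsilon$ so small that errors which vanish with $\epsilon$ are absorbed in the stated bounds. Constants do not depend on $R_*$ or $\epsilon$.

*Step 1: minimaxity limits the average shrinkage.* Let $w(x)=(1+|x|^2)^{-(p+\nu)/2}$. Let $\chi\ge0$ and its first two derivatives be $O(w)$, and write $\chi_R(x)=\chi(x/R)$. Integrate (3.8) against $\chi_R(\theta)\,d\theta$. Replacing $f(x-\theta)\chi_R(\theta)$ by its value at $\theta=\delta(x)$ costs at most $C_R\,\epsilon\,w(x)$. Also
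$$f(h)\chi_R(x-h)-\chi_R(x)=-Q\chi_R-Y'\nabla\chi_R+O(Qw_R/R).$$
At good points this is Taylor's formula. Elsewhere it follows from the tail bound on $f$, which gives $f(h)|\chi_R(x-h)-\chi_R(x)|\le Cw_R(x)/R$.

Take first $\chi=w$. The bound $|Y|^2\le CQ$ and the Cauchy–Schwarz inequality give the first estimate below, and the second then follows for general $\chi$:

$$\int Qw_R\le CR^{p-2},\qquad\int(Q\chi_R+Y'\nabla\chi_R)\le CR^{p-3}.\tag{3.9}$$

Let $y(t)$ be the average of $Y'x$ over $|x|=e^t$. By (3.9), $\int_t^{t+1}|y|\le C$. Since $1-f(h)=|h|^2/2+O(|h|^3)$, we have $Q\ge Y'z-|z|^2/2-C|z|^3$ for all small $z$. We use this with $z=px/|x|^2$.

Take the test function $|x|^{2-p}j(\log|x|)$, where $j\ge0$ has bounded $C^2$ norm and is supported within distance $1$ of $\log R$. Then (3.9) becomes
$$\int\{(2y-p^2/2)j+yj'\}\,dt\le C/R.$$
Sum over a partition of unity on an interval. The errors are summable, and the terms in $j'$ cancel except near the endpoints. For $t\le\log R_0$ we simply use $|y(t)|\le r_0e^t$. Thus

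$$\int_{t_1}^{t_2}y\,dt\le\frac{p^2}4(t_2-t_1)+C,\qquad-\infty<t_1<t_2\le\log R_*.\tag{3.10}$$

*Step 2: the shrinkage controls $U$.* Let $x$ be good and $|\tilde x-x|\le r_0$. Use the action $\delta(x)$ at $\tilde x$. Since $\nabla\log f(z)=-z+O(|z|^2)$,
$$U(\tilde x)-U(x)\ge-Y(x)'(\tilde x-x)-C\{Q(x)+\epsilon\}|\tilde x-x|-C|\tilde x-x|^2.$$

Consider a segment $S=[x_1,x_2]$ with good endpoints, on which $\int_SQ$ is below a small fixed constant. Its points that are not good have total length less than $r_0$. Applying the last inequality in both directions shows that $U$ is Lipschitz on the good points of $S$. A Lipschitz extension to $S$ has, at almost every good point, derivative equal to the component of $-Y$ along $S$, up to $O(Q+\epsilon)$. Hence

$$\Big|U(x_2)-U(x_1)+\int_SY'dx\Big|\le C\int_S(Q+\epsilon).\tag{3.11}$$

Let $\xi,\tilde\xi$ be independent and uniform on the unit ball, and let $S$ be $[R\xi,R\tilde\xi]$ or $[R\xi,2R\xi]$. The point dividing $S$ in any fixed ratio has density at most $CR^{-p}$. So (3.9) gives
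$$E\int_SQ\le C/R,\qquad E\Big(\int_S|Y|\Big)^2\le C,$$
and (3.11) holds outside an event of probability $C/R$.

Let $m_R$ be a median of $U(R\xi)$. The first choice of $S$, with symmetrization, gives

$$P(|U(R\xi)-m_R|>\lambda)\le C(\lambda^{-2}+R^{-1}),\qquad\lambda\ge1.\tag{3.12}$$

The second choice then gives $|m_{2R}-m_R|\le C$.

Let $U_R$ be $U(R\xi)$ truncated to the interval $m_R\pm\sqrt R$. By (3.12), $E|U_R-m_R|\le C$, and truncation occurs with probability at most $C/R$. Using (3.11), and Cauchy–Schwarz on the exceptional event,
$$E\Big|U_{2R}-U_R+\int_{[R\xi,2R\xi]}Y'dx\Big|\le CR^{-1/2}.$$
Sum over $R=R_0,2R_0,\dots,R_*/2$, and apply (3.10) conditionally on $|\xi|$. This yields

$$m_{R_*}\ge-\frac{p^2}4\log R_*-C.\tag{3.13}$$

*Step 3: the prior has too much mass.* Let $G=\{|x|\le R_*:U(x)\ge m_{R_*}-\lambda\}$. For $x\in G$, the ball of radius $\epsilon$ about $\delta(x)$ has prior mass at least $\varrho=\epsilon^pe^{m_{R_*}-\lambda}/C$, because $f\le1$ and $K_\epsilon\le C\epsilon^{-p}$.

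Let $\mathcal A=\{R_*/4<|\theta|<R_*/2\}$. Let $\mathcal A_0$ consist of those $\theta\in\mathcal A$ whose ball of radius $2\epsilon$ has prior mass less than $\varrho$. For such $\theta$, no $x\in G$ contributes to (3.8). Integrate (3.8) over $\mathcal A_0$, and use (3.12) and the tail bound on $f$:
$$\operatorname{vol}(\mathcal A_0)\le C(\lambda^{-2}+R_*^{-1})R_*^p+C.$$
For a large fixed $\lambda$ and all large $R_*$, this is at most $\operatorname{vol}(\mathcal A)/2$. Integrate the masses of the balls centered in $\mathcal A\setminus\mathcal A_0$. By (3.13),
$$\pi(|\theta|>R_*/5)\ge R_*^{\,p-p^2/4}/C.$$
For $p\le4$ the right side is bounded away from $0$ as $R_*\to\infty$. This is impossible for a proper prior. □

*Proof of Theorem 1.1.* For $0<\nu<k-2$, Assumption 1 and Lemma 3.1 hold with $F(r)=C(1+r)^{\nu-k}$. Part b is Theorem 3.1 with $a=p-2$. If $k>4$ and $p\ge5$, take $\nu>2$ and $a$ slightly larger than $p$, so that the prior of Theorem 3.1 is proper. Theorem 3.2 gives the converse. □

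**Example 3: (Scale mixtures of normals)** Let $X\mid V\sim N_p(\theta,VI)$ with $EV^{-(p+3)/2}<\infty$. If $EV^{k/2}<\infty$, then $f+|\nabla f|=O(|z|^{-p-k})$, and the other conditions of Theorem 1.1 hold. So part a covers multivariate $t$ errors with more than four degrees of freedom, and part b those with more than two.

**Example 4: (Confidence balls)** Let $L$ be the indicator of $|d-\theta|>r$, so that the risk is the noncoverage probability of a ball of fixed radius. Assumption 2 holds whenever $\nabla f\ne0$ on $|z|=r$. Under Assumption 1, Theorem 3.1 then gives an admissible minimax center for $p\ge3$. This includes multivariate Cauchy errors.

## 4. Concluding Remarks

For the densities of Theorem 1.1a, Strawderman's critical dimension five is exactly the dimension from which one proper prior is minimax for all concave losses. In the normal case the prior can be written down, and the corresponding statement for convex losses is false in every dimension.

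The nonexistence result for $p\le4$ concerns the concave losses taken together, and is not asserted for each loss separately. The scale $b_0$ in Theorem 3.1 is not explicit. Densities with a cusp or a flat region at the mode are not covered, and the constants in Theorem 2.1 are not claimed to be the smallest possible.
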